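# How Far Can a Nonlinear Layer Rotate Its Kernel? Matching Bounds at Linear Width

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

El Harzli & Cuenca Grau (2025) tie the renormalisation theory of nonlinear Bayesian neural networks to a criterion: every rotation of a given spectrum must be the empirical kernel of some choice of weights. We study how far this criterion extends beyond linear networks, with $P$ examples, input dimension $N_0$ and width $N$. ReLU kernels are nonnegative, so we allow a constant $m$ to be added to every entry. Take one ReLU hidden layer on Gaussian inputs in the linear-width regime, with $\alpha_0=P/N_0$ above an absolute constant and $N\ge C(\alpha_0\log\alpha_0)^5P$. With high probability, the supremum of the $\eta$ for which the criterion holds for all spectra in $[1,1+\eta]$ is of order $\min\{m,\,1/(\alpha_0\log\alpha_0)\}$. The construction is exact, and the obstruction holds at every width. For tanh networks whose last hidden layer can receive affinely independent inputs, the criterion holds for spectra in $[C\sqrt{P/N},\,1-C\sqrt{P/N}]$ and fails once an eigenvalue reaches $1$. In the sublinear-width regime, with one hidden layer and Gaussian inputs, it fails with high probability for every nonzero spectrum under both activations.

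## 1 INTRODUCTION

A Bayesian neural network (BNN) with a Gaussian linear readout is a mixture of Gaussian processes. Each choice $\Theta$ of hidden parameters contributes one component, whose covariance on the training set is the empirical kernel matrix $K_\Theta$. At infinite width the mixture collapses to one kernel. At finite width, the set of matrices $K_\Theta$ limits what representation the network can learn.

In the linear-width regime, $P$, $N$ and $N_0$ grow proportionally. For linear networks, Li & Sompolinsky (2021) found that the kernel is then rescaled by a data-dependent factor. Nonlinear versions of this renormalisation theory have been proposed (Pacelli et al., 2023; Baglioni et al., 2026), and a recent preprint predicts their breakdown when a few neurons specialise (Two-Fluid Kernel Renormalization, 2026).

El Harzli & Cuenca Grau (2025) approach the question through the spectral universality assumption, which treats the eigenvectors of the kernel as uniformly random. Their Theorem 3.5 states that renormalisation holds precisely when, for given eigenvalues $\Lambda$, every orthogonal $\Phi$ satisfies $\Phi\Lambda\Phi^T=K_\Theta$ for some $\Theta$. They discuss this criterion for linear activations and leave the nonlinear case open.

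Earlier realisation results do not settle it. Memory capacity theorems fit $P$ labels (Madden & Thrampoulidis, 2024), whereas a kernel has about $P^2/2$ entries. Simon et al. (2022) realise dot-product kernels at infinite width by designing the activation. Jacot et al. (2022) observe that ReLU kernels are completely positive, and that realising one can require order $P^2$ neurons. For bounded features, the closest result is that of Ball & Prodromou (2009), which yields a representation by an uncontrolled number of weighted vectors. Bounded orthonormal bases (Marzo & Ortega-Cerdà, 2015; Gonçalves et al., 2026) solve related problems in specific function spaces. None of these treats the constraint that arises when $P>N_0$, where the pre-activations are confined to a proper subspace.

**Our Contributions** First, we show that one ReLU layer of linear width on Gaussian inputs realises exactly every matrix in an operator-norm ball of dimension-free radius, up to a constant offset. This holds for every fixed $\alpha_0$ once $P/N$ is small enough. Second, for large $\alpha_0$, we prove a lower bound at every width that matches the radius up to an absolute constant. Third, for tanh networks with an unconstrained last hidden layer, we identify the threshold $\lambda_{\max}=1$ as $P/N\to0$. Finally, we show that one-hidden-layer ReLU and tanh networks on Gaussian inputs cannot satisfy the criterion in the sublinear-width regime. Our results concern the criterion itself. We neither use nor prove its equivalence with renormalisation.

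## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm tr}$ for the trace norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^T$. The entrywise product is $\circ$, and $\Pi_V$ is the orthogonal projection onto $V$. The matrix $\operatorname{off}(A)$ is $A$ with its diagonal set to zero, so $\|\operatorname{off}(A)\|\le2\|A\|$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Networks and kernels.** The inputs $x_1,\dots,x_P$ are the rows of $X\in\mathbb R^{P\times N_0}$. All hidden layers have width $N$ and have biases. We identify a neuron of the last hidden layer with its vector of outputs $a\in\mathbb R^P$. With one hidden layer, $a=\sigma(Xw+b\mathbf 1)$. The empirical kernel is
$$K_\Theta=\frac1N\sum_{i=1}^Na_ia_i^T .$$
We put $\alpha=P/N$, $\alpha_0=P/N_0$ and $\kappa=\alpha_0\log(e\alpha_0)$. In the linear-width regime, $\alpha$ and $\alpha_0$ have finite positive limits. In the sublinear-width regime, $N,N_0\to\infty$ and $P/(NN_0)$ has a finite positive limit.

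**The criterion.** A *spectrum* is a nonnegative diagonal $P\times P$ matrix $\Lambda$. It satisfies the *criterion with offset* $m\ge0$ if, for every orthogonal $\Phi$, some $\Theta$ gives
$$K_\Theta=\Phi\Lambda\Phi^T+mJ .$$
The original criterion is the case $m=0$, which is meant when no offset is mentioned. The offset has rank one, so it does not affect a limiting spectral distribution.

ReLU networks need the offset. Taking $(e_1-e_2)/\sqrt2$ and $(e_1+e_2)/\sqrt2$ as the top and bottom eigenvectors produces the entry $m-(\lambda_{\max}-\lambda_{\min})/2$. At any depth, the criterion therefore requires
$$\lambda_{\max}-\lambda_{\min}\le 2m. \tag{1}$$

We write $\bar\lambda$ for the mean eigenvalue, and $\Delta(\Lambda)$ for the mean absolute deviation of the eigenvalues from their median. For even $P$, $P\Delta(\Lambda)$ is the sum of the upper half of the eigenvalues minus the sum of the lower half.

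**Probabilistic tools.** We use Gaussian concentration for Lipschitz functions, Bernstein's inequality and standard nets (Vershynin, 2018), together with the following facts.

**(F1)** If $B$ has $n\ge P$ independent centred rows in $\mathbb R^P$ with subgaussian norms at most $C$, then $\|B^TB-\mathbb EB^TB\|\le C'\sqrt{nP}$ with probability at least $1-2e^{-2P}$. This is the Bernstein and net argument of Vershynin (2018, Section 4.6), which does not need identically distributed rows.

**(F2)** A centred Gaussian vector $g$ satisfies $\Pr(\|g\|_\infty\le T)\ge\prod_i\Pr(|g_i|\le T)$ (Šidák, 1967). If $g$ is standard and $A$ is closed, then $\mathbb E\operatorname{dist}(g,A)^2\le4\log(1/\Pr(g\in A))$ (Maurey, 1991).

**(F3)** Let $X$ be standard Gaussian with $P\ge N_0$. There is an absolute $c_0>0$ such that the following holds with probability at least $1-2e^{-c_0N_0}$. For every set $I$ of at most $c_0P/\kappa$ indices, the inputs indexed by $I$ are linearly independent, and some $w$ has $w^Tx_\mu=1$ on $I$ and $|w^Tx_\mu|<1$ off $I$. This is Lemma 2.2 of Candès & Tao (2005), combined with the Gaussian restricted isometry property (Baraniuk et al., 2008).

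**Convexity and discrepancy.** Two further facts are needed only for tanh.

**(F4)** Every subspace $E\subseteq\mathbb R^P$ carries a probability measure on $E\cap[-1,1]^P$ whose second-moment matrix dominates $\Pi_E$ (Ball & Prodromou, 2009).

**(F5)** Let $\zeta_j$ be finitely many independent, finitely supported real random variables, and let $u_j$ be vectors. Some outcome satisfies
$$\Big\|\sum_j(\zeta_j-\mathbb E\zeta_j)u_ju_j^T\Big\|\le4\Big\|\sum_j\operatorname{Var}(\zeta_j)(u_ju_j^T)^2\Big\|^{1/2}$$
(Kyng et al., 2020, Theorem 1.4).

## 3 THE REACH OF THE CRITERION

We consider two settings.

**Assumption 3.1 (One layer on Gaussian inputs).** There is one hidden layer, $X$ has independent standard Gaussian entries, $P$ is even, and $\alpha_0\ge1$.

**Assumption 3.2 (Free last layer).** The earlier parameters can be chosen so that the $P$ inputs to the last hidden layer are affinely independent.

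The scale of $X$ is immaterial, because the weights can absorb it. Under Assumption 3.2, a neuron can have any vector of pre-activations. This assumption holds for one hidden layer with generic inputs when $\alpha_0\le1$. It also holds for two or more ReLU or tanh hidden layers with distinct inputs and $N\ge P$, because neurons span all functions on a finite set (Leshno et al., 1993).

We first state a factorisation theorem. We then apply it to ReLU and tanh networks, with a lower bound in each case, and finish with the sublinear-width regime.

### 3.1 PRESCRIBING INNER PRODUCTS ON A MASK

A *mask of order* $q\ge1$ is a matrix $\Xi\in\{0,1\}^{n\times P}$ in which all pairs of distinct columns have the same inner product $\omega$, with $n\le2q^2\omega$. The all-ones matrix is a mask of order $1$. A matrix is *supported on* $\Xi$ if it vanishes wherever $\Xi$ does.

**Theorem 3.3.** *Let $\Xi$ be a mask of order $q$ with $n\ge Cq^5P$. Let $A$ be symmetric with zero diagonal and $\|A\|\le1/20$. Then some $Y$ supported on $\Xi$ satisfies $\|Y\|_\infty\le1$ and $\operatorname{off}(Y^TY)=\omega A$.*

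The proof is in Appendix A. Sampling the rows gives an approximate solution. The difficulty is to make it exact without adding rows, since any extra factor that grows with $P$ would leave the linear-width regime. We add successive corrections inside the existing rows, each orthogonal to the current solution.

### 3.2 RELU NETWORKS

**Theorem 3.4.** *Let $\sigma$ be the ReLU.*

*(a) Suppose that Assumption 3.1 holds, $N_0\ge C\log(e\alpha_0)$ and $N\ge C\kappa^5P$. With probability at least $1-2e^{-cN_0}$, the following holds for all $\lambda>0$ and $m\ge0$. Every spectrum with eigenvalues in $[\lambda,\ \lambda+c\min\{m,\lambda/\kappa\}]$ satisfies the criterion with offset $m$.*

*(b) Under Assumption 3.2 and $N\ge CP$, the same conclusion holds deterministically with $\kappa$ replaced by $1$.*

*Proof.* We prove (a) in three steps, on the event of (F3).

*Sparse vectors are neurons.* Let $a\ge0$ be supported on a set $I$ of size at most $c_0P/\kappa$. Take $w$ from (F3), and choose $w'$ with $x_\mu^Tw'=a_\mu$ on $I$. For large $t$, the neuron with weights $tw+w'$ and bias $-t$ equals $a$ on $I$ and has negative pre-activations elsewhere. It therefore equals $a$. Nonnegative constant vectors are also neurons, with zero weights.

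*A sparse mask.* We use a standard pairwise independent hash family. Let $q$ be the least power of two with $q\ge2\kappa/c_0$. The hypothesis on $N_0$ gives $P\ge2q$. Identify the examples with distinct elements of the field $\mathbb F$ of size $2^d\in[P,2P)$, and fix an additive subgroup $H$ of index $q$.

For each nonzero $u\in\mathbb F$ and each coset $H'$ of $H$, form a row indicating the examples $x$ with $ux\in H'$. There are $q(2^d-1)$ rows, each with at most $2P/q\le c_0P/\kappa$ ones. Each column has $2^d-1$ ones. Two distinct columns $x,x'$ overlap once for each nonzero $u$ with $u(x-x')\in H$, hence $2^d/q-1$ times.

Repeat all rows equally often until their number $n$ first reaches the bound of Theorem 3.3. The result is a mask $\Xi$ of order $q$, with $n\le C\kappa^5P$, whose column sum $r$ satisfies $r\le2q\omega$.

*Assembly.* Let $\lambda I\preceq K\preceq(\lambda+\eta)I$, where $\eta=\min\{m/20,\ \lambda/(80q)\}$. The diagonal of $K$ satisfies the same bounds, so $\|\operatorname{off}(K)\|\le\eta$. Apply Theorem 3.3 to $A=\operatorname{off}(K)/(20\eta)$, taking $A=0$ if $\eta=0$.

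Write $\xi_i$ and $y_i$ for the rows of $\Xi$ and $Y$, and form the $2n$ vectors
$$\sqrt{10\eta/\omega}\;(\xi_i\pm y_i).$$
They are nonnegative and sparse, so they are neurons. Their outer products sum to $(20\eta/\omega)(\Xi^T\Xi+Y^TY)$. This matrix has off-diagonal entries $20\eta+K_{\mu\nu}$, and diagonal entries at most $40\eta r/\omega\le80q\eta\le\lambda$.

Add the constant neuron $\sqrt{m-20\eta}\,\mathbf 1$. What remains of $K+mJ$ is a nonnegative diagonal matrix, which $P$ multiples of coordinate vectors supply. We have used $2n+P+1\le N$ neurons. Set the others to zero and multiply all neurons by $\sqrt N$. This gives $K_\Theta=K+mJ$.

For (b), every nonnegative vector is a neuron. Repeat the assembly with the all-ones mask and $q=1$. ∎

The converse rests on inequalities that every neuron obeys. Let $V$ be the projection of the column space of $X$ onto $\mathbf 1^\perp$, and let $U=V\oplus\mathbb R\mathbf 1$. Let $S$ be the permutation matrix that swaps examples $2j-1$ and $2j$ for each $j$.

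**Lemma 3.5.** *Suppose that Assumption 3.1 holds and $\alpha_0\ge C$. With probability at least $1-2e^{-N_0}$, the following hold for all $w$ and $b$.*

*(a) The vector $a=(Xw+b\mathbf 1)_+$ satisfies*
$$a^T(J/P-S)\,a\le\frac{C_1}{\log\alpha_0}\|\Pi_Va\|^2,$$
*where $C_1$ is an absolute constant.*

*(b) The same vector satisfies $\|\Pi_{\mathbf 1^\perp}a\|^2\le4P\|w\|^2$. If $b\ge0$, it also satisfies $\|\Pi_Va\|^2\ge P\|w\|^2/25$.*

*(c) The vector $a=\tanh(Xw+b\mathbf 1)$ satisfies $\|\Pi_Ua\|^2\ge c\|a\|^2$.*

The proof is in Appendix B. Part (a) says that a neuron can make paired examples anticorrelated only by placing much more mass in the small subspace $V$.

**Theorem 3.6.** *Let $\sigma$ be the ReLU, and suppose that Assumption 3.1 holds with $\alpha_0\ge C$. With probability at least $1-2e^{-N_0}$, every spectrum $\Lambda$ has a rotation $\Phi$ such that, for every width, every $\Theta$ and every $m$,*
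$$\|K_\Theta-\Phi\Lambda\Phi^T-mJ\|_{\rm tr}\ \ge\ \frac P2\Big(\Delta(\Lambda)-\frac{C\bar\lambda}{\kappa}\Big).$$
*In particular, the criterion with any offset requires $\Delta(\Lambda)\le C\bar\lambda/\kappa$.*

*Proof.* Put $Q=J/P-S-(C_1/\log\alpha_0)\Pi_V$. Lemma 3.5(a) gives $\operatorname{tr}(QK_\Theta)\le0$ for all widths and parameters. We also have $Q\mathbf 1=0$. Since $\|J/P-S\|=1$, we have $\|Q\|\le2$ for large $\alpha_0$.

Place the upper half of the eigenvalues on the $-1$ eigenspace of $S$, and the lower half on the $+1$ eigenspace. Use a uniformly random orthonormal basis in each. The resulting $K=\Phi\Lambda\Phi^T$ always satisfies $-\operatorname{tr}(SK)=P\Delta(\Lambda)$. Moreover, $\mathbb EK\preceq2\bar\lambda I$, so some choice of bases has $\operatorname{tr}(\Pi_VK)\le2\bar\lambda N_0$. For this choice, using $\operatorname{tr}(JK)\ge0$,
$$2\|K+mJ-K_\Theta\|_{\rm tr}\ \ge\ \operatorname{tr}\big(Q(K+mJ-K_\Theta)\big)\ \ge\ P\Delta(\Lambda)-\frac{2C_1\bar\lambda N_0}{\log\alpha_0}.\qquad∎$$

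Let $\eta^*(m)$ be the supremum of the $\eta$ such that all spectra in $[1,1+\eta]$ satisfy the criterion with offset $m$.

**Corollary 3.7.** *Under the hypotheses of Theorem 3.4(a), with $\alpha_0\ge C$, the following holds with probability at least $1-4e^{-cN_0}$ for all $m\ge0$:*
$$c\min\{m,1/\kappa\}\ \le\ \eta^*(m)\ \le\ C\min\{m,1/\kappa\}.$$

*Proof.* Theorem 3.4 gives the first inequality, and equation 1 gives $\eta^*\le2m$. Suppose that the criterion holds for all spectra in $[1,1+\eta]$, and put $\eta'=\min\{\eta,1\}$. The spectrum with half of its eigenvalues at $1$ and half at $1+\eta'$ has $\Delta=\eta'/2$ and $\bar\lambda\le2$. Theorem 3.6 gives $\eta'\le C/\kappa$. This is less than $1$ for large $\alpha_0$, so $\eta=\eta'$. ∎

Extra width cannot improve the order $1/\kappa$, but a second hidden layer removes this restriction by Theorem 3.4(b). Some dependence of the width on $\alpha_0$ is also necessary. The map $\Theta\mapsto K_\Theta$ is locally Lipschitz, so its image can contain an open set only if $N(N_0+1)\ge P(P+1)/2$. This forces $N\ge c\alpha_0P$, whereas our construction uses $C\kappa^5P$ neurons. We have not closed this gap in the width.

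### 3.3 TANH NETWORKS

For tanh, no offset is needed, and the limiting threshold is explicit.

**Theorem 3.8.** *Let $\sigma=\tanh$.*

*(a) Under Assumption 3.2, every spectrum with eigenvalues in $[C\sqrt\alpha,\ 1-C\sqrt\alpha]$ satisfies the criterion.*

*(b) At any depth and width, no spectrum with $\lambda_{\max}\ge1$ satisfies it.*

*(c) Suppose that Assumption 3.1 holds and $\alpha_0\ge C$. With probability at least $1-2e^{-N_0}$, no nonzero spectrum satisfies the criterion at any width. The rotations that can be realised have Haar measure at most $C/\alpha_0$.*

*Proof.* For (b), take $e_1$ as the top eigenvector and note that $(K_\Theta)_{11}<1$. For (c), Lemma 3.5(c) gives $\operatorname{tr}(\Pi_UK_\Theta)\ge c\operatorname{tr}K_\Theta$. For Haar-distributed $\Phi$, the mean of $\operatorname{tr}(\Pi_U\Phi\Lambda\Phi^T)$ is at most $(2/\alpha_0)\operatorname{tr}\Lambda$. Markov's inequality proves the claim.

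For (a), we first show that every $K'$ with $0\preceq K'\preceq I$ lies in the convex hull of $\{zz^T:z\in[-1,1]^P\}$. Given a symmetric $B$, apply (F4) to the span of its eigenvectors with positive eigenvalues. The resulting measure satisfies
$$\mathbb E\,z^TBz\ \ge\ \operatorname{tr}B_+\ \ge\ \operatorname{tr}(BK').$$
Hence no hyperplane separates $K'$ from this compact convex set.

Put $\beta=\sqrt{NP}$ and $\varepsilon=(C_2+6)\sqrt\alpha$, where the absolute constant $C_2$ is fixed below. We may assume $12\varepsilon\le1$, since otherwise the statement is vacuous for large enough $C$. Given $\varepsilon I\preceq K\preceq(1-5\varepsilon)I$, we build $Z\in[-1,1]^{N\times P}$ with $Z^TZ=NK$ from three groups of rows.

*Approximation.* Let $n=\lfloor(1-5\varepsilon)N\rfloor$ and $K'=N(K-\varepsilon I)/n$, so that $0\preceq K'\preceq I$. Write $K'=\sum_jp_jz_jz_j^T$ as a finite convex combination. Splitting each term between $z_j$ and $-z_j$, we may assume $\sum_jp_jz_j=0$.

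Apply (F5) to $u_j=(z_j,1)$, with $\zeta_j\in\{\lfloor np_j\rfloor,\lceil np_j\rceil\}$ of mean $np_j$. We have $\operatorname{Var}(\zeta_j)\le np_j$, $\|u_j\|^2\le P+1$ and $\sum_jp_ju_ju_j^T\preceq I$. The deviation is therefore at most $4\sqrt{n(P+1)}\le6\beta$. Let $Z_1$ contain $\zeta_j$ copies of each $z_j$. The last diagonal entry of the deviation shows that $Z_1$ has at most $n+6\beta$ rows. Its leading block shows that $R=nK'-Z_1^TZ_1$ has norm at most $6\beta$.

*Off-diagonal correction.* Apply Theorem 3.3 to the all-ones mask with $n_2=\lceil\max\{240\beta,CP\}\rceil$ rows, and to $A=\operatorname{off}(R)/n_2$. Since $P\le\beta$, we have $n_2\le C_2\beta$ for an absolute constant $C_2$. We obtain $Z_2$ with $\|Z_2\|_\infty\le1$ and $\operatorname{off}(Z_2^TZ_2)=\operatorname{off}(R)$.

*Diagonal correction.* The matrix $NK-Z_1^TZ_1-Z_2^TZ_2$ is diagonal, with entries
$$d_\mu=\varepsilon N+R_{\mu\mu}-(Z_2^TZ_2)_{\mu\mu}\in[0,2\varepsilon N].$$
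Choose a power of two $n_3\in[2\varepsilon N,4\varepsilon N)$, so that $n_3\ge P$. Let $Z_3$ consist of $P$ columns of a Hadamard matrix of order $n_3$, with column $\mu$ scaled by $\sqrt{d_\mu/n_3}$.

The three groups have at most $n+5\varepsilon N\le N$ rows in total. Padding with zeros gives $Z$. Finally, if $\varepsilon I\preceq K\preceq(1-6\varepsilon)I$, apply the construction to $tK$ for some $t$ slightly above $1$, and divide by $\sqrt t$. All entries then lie in $(-1,1)$, so every row is a neuron by Assumption 3.2. ∎

### 3.4 CONSEQUENCES FOR THE SUBLINEAR-WIDTH REGIME

Here both $\alpha$ and $\alpha_0$ diverge, and the lower bounds exclude every nonzero spectrum.

**Corollary 3.9.** *Suppose that Assumption 3.1 holds in the sublinear-width regime. With probability tending to one, no nonzero spectrum satisfies the criterion for tanh, and none satisfies it with any offset for ReLU. For ReLU, every spectrum of rank at most $N$ has a rotation whose trace distance from every matrix $K_\Theta-mJ$ is at least $(1/2-o(1))\operatorname{tr}\Lambda$.*

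*Proof.* The tanh case is Theorem 3.8(c). For ReLU, a spectrum of rank greater than $N$ cannot be realised. If the rank is at most $N$, then eventually at least half of the eigenvalues vanish. Hence $\Delta(\Lambda)=\bar\lambda$, and Theorem 3.6 applies with $\kappa\to\infty$. ∎

## 4 EXAMPLES

The spectra most relevant to BNNs are those generated by the prior. Both outcomes occur for them. We take one hidden layer in the linear-width regime, with independent $\mathcal N(0,1/N)$ weights and $\mathcal N(0,1)$ biases.

Our first example has $P\le N_0$ orthogonal inputs of squared norm $N$, so Assumption 3.2 holds. The features are $\sigma(g_{i\mu}+b_i)$, with all $g_{i\mu}$ and $b_i$ independent standard Gaussians. Subtract the conditional means $f(b_i)=\mathbb E_g\sigma(g+b_i)$, and let $\Lambda$ be the spectrum of the resulting kernel. This changes the kernel by rank at most two, so it preserves any limiting spectral distribution.

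The centred rows are independent and subgaussian, with covariance $vI$, where $v=\mathbb E_b\operatorname{Var}_g\sigma(g+b)$. For $\alpha\le1$, (F1) places all eigenvalues within $C\sqrt\alpha$ of $v$ with high probability. For tanh we have $0<v<1$, so Theorem 3.8(a) gives the original criterion whenever $\alpha$ is below an absolute constant. For ReLU, Theorem 3.4(b) gives it for small $\alpha$ with the network's own offset $m=\mathbb Ef(b)^2$.

Our second example is a ReLU layer under Assumption 3.1. Let $\Lambda$ be the spectrum of $\Pi_{\mathbf 1^\perp}K_\Theta\Pi_{\mathbf 1^\perp}$. With probability tending to one, the neurons with $b_i\ge0$ account for at least a third of $\sum_i\|w_i\|^2$. For large $\alpha_0$, Lemma 3.5(b) then shows that the largest $N_0$ eigenvalues carry at least $1/300$ of the trace. The median is at most $2\bar\lambda$, so
$$\Delta(\Lambda)\ge(1/300-2/\alpha_0)\bar\lambda .$$
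By Theorem 3.6, once $\alpha_0$ exceeds an absolute constant, this spectrum violates the criterion for every $\alpha$ and every offset.

## 5 CONCLUSION

Nonlinear networks of linear width can satisfy the rotation criterion exactly, but only for restricted spectra. For one sufficiently wide ReLU layer on Gaussian inputs with large $\alpha_0$, we have determined the admissible spread up to absolute constants. For tanh with a free last layer, the upper threshold tends to $1$ as $\alpha\to0$. The optimal width remains open, as do the thresholds at intermediate $\alpha_0$ and for typical rotations of ReLU kernels. Our constructions do not bound the weights, and so do not estimate how much prior mass lies near a given rotation.

## A PROOF OF THEOREM 3.3

The proof uses three earlier ideas. Projecting a Gaussian vector onto a convex body of large measure comes from Rothvoss (2017). Summing bounded corrections of geometrically decreasing size comes from Lyubarskii & Vershynin (2010). Inverting a covariance map entry by entry goes back to Krivine (1979).

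We use Schur's inequalities: $\|A\circ B\|\le\|A\|\|B\|$, and $A\circ B\preceq\|A\|\operatorname{diag}(B)$ for symmetric $A$ and $B\succeq0$. Put $T=\sqrt{2\log(n/P)}$.

**Lemma A.1.** *Let $\Xi$ be a mask of order $q$ with $n\ge Cq^4P$. Let $Y$ be any $n\times P$ matrix, and let $R$ be symmetric with zero diagonal and $\|R\|\le1/2$. Then some $W$ supported on $\Xi$ satisfies*
$$Y^TW=0,\qquad\|W\|_\infty\le T,\qquad\|\operatorname{off}(W^TW)-\omega R\|\le\omega/4 .$$

*Proof.* Let $G$ have independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma=I+R$. Each column $g^\nu$ is a standard Gaussian vector in $\mathbb R^n$. Put $B=\Xi\circ G$.

Let $L_\nu$ be the space of vectors that are supported on column $\nu$ of $\Xi$ and orthogonal to all columns of $Y$. Let $\mathcal C_\nu=L_\nu\cap[-T,T]^n$. Define column $\nu$ of $W$ to be the point of $\mathcal C_\nu$ nearest to column $\nu$ of $B$. The support condition and the first two conclusions hold by construction.

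We next bound $D=B-W$. Its column $\nu$ is $f_\nu(g^\nu)$, where $f_\nu$ is odd and $1$-Lipschitz because $\mathcal C_\nu$ is symmetric and convex.

*Columns of $D$.* The space $L_\nu$ has codimension at most $P$ among the vectors with the prescribed support. A standard Gaussian vector on $L_\nu$ has coordinates of variance at most $1$. By (F2), it lies in $\mathcal C_\nu$ with probability at least
$$(1-e^{-T^2/2})^n=(1-P/n)^n\ge e^{-2P}.$$
Its mean squared distance to $\mathcal C_\nu$ is therefore at most $8P$, again by (F2). Pythagoras' theorem gives $\mathbb E\|f_\nu(g^\nu)\|^2\le9P$.

*Operator norm of $D$.* Let $f_\nu^{(k)}$ be the degree-$k$ Hermite component of $f_\nu$. The component of degree zero vanishes. Let $\Gamma_k$ be the Gram matrix of $f_1^{(k)},\dots,f_P^{(k)}$ in Gaussian $L^2$. Mehler's formula and Schur's inequality give
$$\mathbb E D^TD=\sum_{k\ge1}\Sigma\circ\big(\Sigma^{\circ(k-1)}\circ\Gamma_k\big)\ \preceq\ \|\Sigma\|\sum_{k\ge1}\operatorname{diag}(\Gamma_k)\ \preceq\ \tfrac{27}{2}P\,I .$$
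Thus $\mathbb E\|D\theta\|\le4\sqrt P$ for every unit vector $\theta$.

Write $G=G_0\Sigma^{1/2}$ with $G_0$ standard Gaussian. By Cauchy–Schwarz over the columns, $\|D\theta\|$ is a $\sqrt{3/2}$-Lipschitz function of $G_0$ in Frobenius norm. Hence $\Pr(\|D\theta\|>8\sqrt P)\le e^{-16P/3}$. A $1/2$-net of the sphere with at most $5^P$ points gives $\|D\|\le16\sqrt P$ with probability at least $1-e^{-3P}$.

*Gram matrix of $W$.* The rows of $B$ are independent centred Gaussians with covariances of norm at most $3/2$. We have $\mathbb EB^TB=(\Xi^T\Xi)\circ\Sigma$, whose off-diagonal part is $\omega R$. By (F1), with positive probability the bound on $D$ holds together with $\|B^TB-\mathbb EB^TB\|\le C\sqrt{nP}$. On this event $\|B\|\le C\sqrt n$, and
$$\|\operatorname{off}(W^TW)-\omega R\|\le2\big(C\sqrt{nP}+2\|B\|\|D\|+\|D\|^2\big)\le C'\sqrt{nP}.$$
Since $\omega\ge n/(2q^2)$, this is at most $\omega/4$ when $n\ge Cq^4P$. ∎

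We now prove the theorem. Let
$$\Sigma=I+\operatorname{arsinh}[4eA],$$
where the function acts entrywise. The Taylor coefficients of $\operatorname{arsinh}$ and $\arcsin$ have the same absolute values. Schur's inequality therefore gives $\|\Sigma-I\|\le\arcsin(4e/20)<1$, so $\Sigma$ is a covariance matrix with unit diagonal.

Let $G$ have independent $\mathcal N(0,\Sigma)$ rows, and put $Y_0=\frac12\Xi\circ\sin[G]$. Standard Gaussians with correlation $t$ satisfy $\mathbb E\sin g\sin g'=e^{-1}\sinh t$. Hence $\operatorname{off}(\mathbb EY_0^TY_0)=\omega A$. The rows of $Y_0$ are centred Lipschitz images of Gaussian vectors, so (F1) applies. Fix an outcome for which $R_0=A-\operatorname{off}(Y_0^TY_0)/\omega$ satisfies
$$\rho_0:=\|R_0\|\le Cq^2\sqrt{P/n}.$$

Given $Y_j$, put $R_j=A-\operatorname{off}(Y_j^TY_j)/\omega$ and $\rho_j=\|R_j\|$. If $\rho_j=0$, stop. Otherwise apply Lemma A.1 to $Y_j$ and $R_j/(2\rho_j)$, obtaining $W_j$, and set
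$$Y_{j+1}=Y_j+\sqrt{2\rho_j}\,W_j .$$
Orthogonality removes the cross terms, so $Y_{j+1}^TY_{j+1}=Y_j^TY_j+2\rho_jW_j^TW_j$. It follows that $\rho_{j+1}\le\rho_j/2$.

The sequence therefore stops or converges at a matrix $Y$ supported on $\Xi$, with $\operatorname{off}(Y^TY)=\omega A$. Its entries satisfy
$$\|Y\|_\infty\le\frac12+T\sum_{j\ge0}\sqrt{2^{1-j}\rho_0}\le\frac12+7\sqrt{\rho_0\log(n/P)} .$$
The function $x^{-1/2}\log x$ decreases for $x\ge e^2$. Thus $n\ge Cq^5P$, with $C$ large enough, gives $\rho_0\log(n/P)\le1/196$, and so $\|Y\|_\infty\le1$. ∎

## B PROOF OF LEMMA 3.5

Put $\varepsilon=\alpha_0^{-1/4}$ and $s=\frac14\sqrt{\log\alpha_0}$. Let $\psi_b(t)=(t+b)_+-b_+$. This function is $1$-Lipschitz in each of $t$ and $b$, and $|\psi_b(t)|\le|t|$. Write $g$ for a standard Gaussian variable.

*Uniform averages.* With probability at least $1-e^{-N_0}$, we have $\|X\|\le2\sqrt P$. For a unit vector $w$ and $b\in[-s,2\sqrt P]$, put $h=Xw$ and $u=\psi_b(h)$. The four averages
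$$\mathbf 1^Th/P,\qquad\mathbf 1^Tu/P,\qquad h^Tu/P,\qquad u^TSu/P \tag{2}$$
have respective means $0$, $\mathbb E\psi_b(g)$, $\Pr(g>-b)$ and $(\mathbb E\psi_b(g))^2$. The third follows from Gaussian integration by parts.

Each is an average of at least $P/2$ independent terms with bounded subexponential norm. It therefore deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2P}=2e^{-cN_0\sqrt{\alpha_0}}$. An $\varepsilon$-net for $(w,b)$ has at most
$$(3/\varepsilon)^{N_0}\cdot C\sqrt P/\varepsilon\le e^{CN_0\log\alpha_0}$$
points. For large $\alpha_0$, the union bound fails with probability at most $e^{-N_0}$. When $\|X\|\le2\sqrt P$, the averages and their means are $C$-Lipschitz in $(w,b)$. Hence all four lie within $C\varepsilon$ of their means, uniformly in $(w,b)$. We work on this event.

Put $\tilde h=\Pi_{\mathbf 1^\perp}h$. Then $\tilde h\in V$ and $\|\tilde h\|\le2\sqrt P$, so every vector $a$ satisfies
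$$\|\Pi_Va\|\ge\frac{a^T\tilde h}{2\sqrt P}. \tag{3}$$

*Parts (a) and (b).* Both are immediate for $w=0$. By homogeneity, assume $\|w\|=1$. Then $a=u+b_+\mathbf 1$ with $u=\psi_b(h)$, which gives $\|\Pi_{\mathbf 1^\perp}a\|\le\|u\|\le2\sqrt P$.

Suppose first that $b\le-s$. Wherever $a_\mu>0$, we have $h_\mu>s$, and hence $\tilde h_\mu\ge s-C\varepsilon\ge s/2$. Equation 3 gives $\|\Pi_Va\|\ge s\,\mathbf 1^Ta/(4\sqrt P)$. Since $a^TSa\ge0$,
$$a^T(J/P-S)a\le\frac{(\mathbf 1^Ta)^2}{P}\le\frac{16}{s^2}\|\Pi_Va\|^2=\frac{256}{\log\alpha_0}\|\Pi_Va\|^2 .$$

Now suppose that $b>-s$. Both $J/P-S$ and $\Pi_V$ annihilate $\mathbf 1$, so we may replace $a$ by $u$. We may also assume $b\le2\sqrt P$, because $u=h$ for all $b\ge2\sqrt P$. The estimates for the averages in equation 2 give
$$a^T(J/P-S)a\le C\varepsilon P,\qquad a^T\tilde h\ge P\big(\Pr(g>-b)-C\varepsilon\big).$$
For $b\ge0$, the second bound and equation 3 give $\|\Pi_Va\|\ge\sqrt P/5$, which completes (b).

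For all $b>-s$, we have $\Pr(g>-b)\ge ce^{-s^2}=c\alpha_0^{-1/16}$, which dominates $\varepsilon$. Thus $\|\Pi_Va\|^2\ge cP\alpha_0^{-1/8}$, and
$$a^T(J/P-S)a\le C\alpha_0^{-1/8}\|\Pi_Va\|^2 .$$
This completes (a).

*Part (c).* Let $z=Xw+b\mathbf 1\in U$, assume $z\ne0$, and put $\tau=\|z\|/\sqrt P$. We claim that $\|z\|_1\ge P\tau/8$. This is clear if $w=0$. Otherwise the claim is homogeneous, so take $\|w\|=1$.

The first two averages in equation 2, at bias zero, give $\|h\|_1\ge0.7P$ and $|\mathbf 1^Th|\le0.1P$. Therefore
$$\|z\|_1/P\ \ge\ \max\{0.7-|b|,\ |b|-0.1\}\ \ge\ (2+|b|)/8\ \ge\ \tau/8 .$$

By the Paley–Zygmund inequality, at least $P/256$ coordinates satisfy $|z_\mu|\ge\tau/16$. For $a=\tanh(z)$, every term $a_\mu z_\mu$ is nonnegative, so $a^Tz\ge cP\tau\min\{\tau,1\}$. On the other hand, $\|a\|\le\sqrt P\min\{\tau,1\}$. Hence $\|\Pi_Ua\|\ge a^Tz/\|z\|\ge c\|a\|$. ∎
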